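\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\Rmax}{R_{\max}}

\title{A short proof of the finite-time bounds\\
for primal-dual distributed TD-learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the finite-time bounds of
Lim and Lee for primal-dual distributed temporal difference (TD) learning.
Their four bounds, for i.i.d.\ or Markovian observations and for constant or
diminishing step-sizes, follow from one drift inequality. The proof rests on
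two changes of variables. Adding a small multiple of the dual error to the
primal error makes the mean dynamics contract in the Euclidean norm.
Appending a constant coordinate makes the update linear, so that one quadratic
correction handles all the dependence in the noise. The result is also sharper
than the original. The largest Laplacian eigenvalue limits the step-size but
does not enter the error bound, and the Markovian bound has no logarithmic
factor.
\end{abstract}

\section{Introduction}

Temporal-difference (TD) learning \citep{sutton} estimates the value of a fixed
policy from sampled transitions. With linear function approximation, its
convergence was established by \citet{tvr}, and finite-time bounds were given
by \citet{bhandari} and \citet{srikant}.

In the networked multi-agent problem, each agent sees only its own reward, and
the agents must learn the value of the average reward by communicating with
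their neighbors. \citet{limlee} proposed an algorithm for this task that is
based on the primal-dual dynamics of \citet{wangelia} and needs no doubly
stochastic matrix. Their main results, Theorems~5 and~6 of that paper, bound
the mean-squared error of the last iterate under i.i.d.\ and Markovian
observations. The proofs use a matrix Lyapunov inequality and an appendix with
sixteen lemmas and two general stochastic approximation theorems.

Our aim is to prove both results in full by a much shorter argument, which
relies on no external result beyond elementary linear algebra and probability.
The contributions are the following.
\begin{enumerate}
\item A direct treatment of the mean dynamics. If $x$ and $y$ are the primal
and dual errors, then $\|x+cy\|_2^2+\|y\|_2^2$ is a strict Lyapunov function
for a suitable scalar $c$. Its derivative has three terms, and each is bounded
in one line (Lemma~\ref{lem:shear}).
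\item One drift computation for all four cases (Lemma~\ref{lem:sa}). It
compares only consecutive iterates. It needs no burn-in period, no preliminary
bound on the iterates, and no estimate of weighted sums of step-sizes.
\item A stronger conclusion (Theorem~\ref{thm:main}). On the basis of
experiments, \citet{limlee} suggested that the largest Laplacian eigenvalue
could sometimes be removed from their bound. We remove it for every connected
graph. It remains only in the step-size condition.
\end{enumerate}

\textbf{Related Works.}
Distributed TD-learning with doubly stochastic weights was analyzed by
\citet{doan} and \citet{sun}, and a push-pull variant by \citet{yang}. These
works concern different algorithms. For the bounds considered here, the only
earlier proof we know is the original one.

For primal-dual dynamics, \citet{quli}, \citet{gokhale} and \citet{limlee} use
quadratic Lyapunov functions whose cross term contains the constraint matrix.
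\citet{bin} instead split the Wang--Elia iteration into two interconnected
subsystems. The closest precedent for Lemma~\ref{lem:shear} is
\citet{gharesifard}, who add a multiple of the primal variable to the dual
variable and use cocoercivity of the gradient; see also \citet{kia}. We shear in
the opposite direction, and we replace cocoercivity by an inequality for the
nonsymmetric TD matrix.

For Markovian noise, \citet{limlee} follow \citet{srikant} and compare each
iterate with the one a mixing time earlier. \citet{mitra} simplified this method
for single-agent TD-learning with a constant step-size. His proof keeps the
burn-in estimate, the window estimate and a four-term decomposition, and its
bias term depends on the initial error. A second method uses Poisson's equation
\citep{bmp} to split the noise into a martingale difference, a telescoping term,
and remainders caused by the changes of the iterate and of the step-size. It is
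known to remove logarithmic factors \citep{agrawal,haque}; see
\citet{leeorabona} for a recent application to TD-learning.

Lemma~\ref{lem:sa} is closest to this second line of work. Its proof uses
Kushner's perturbed Lyapunov function \citep{kushner,kushneryin}, together with
the familiar device of writing an affine map as a linear one. Neither idea is
ours. Used together, they replace the decompositions above by one identity and
one remainder estimate.

\section{Preliminaries}

\subsection{Markov decision process}

Consider a finite Markov decision process (MDP) with state space $\mathcal S$,
transition kernel $\mathcal P$ and discount factor $\gamma\in(0,1)$. A fixed
policy $\pi$ induces a transition matrix $P$ on $\mathcal S$ with stationary
distribution $d$. Let $D:=\operatorname{diag}(d)$, and let $\Phi$ be the matrix
whose rows are the features $\phi(s)^\top$, where $\phi(s)\in\R^q$.

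\begin{assumption}\label{ass:feature}
We have $\|\phi(s)\|_2\le1$ for every $s$, and
$w:=\lambda_{\min}(\Phi^\top D\Phi)>0$.
\end{assumption}

The second condition holds when $\Phi$ has full column rank and $d$ is
positive. Throughout, we write
\[
A:=\Phi^\top D(\gamma P-I)\Phi,\qquad \nu:=(1-\gamma)w\in(0,1).
\]
The stability of the mean dynamics comes from the following inequality.

\begin{lemma}\label{lem:td}
For all $u,x\in\R^q$,
\begin{equation}\label{eq:td}
2u^\top Ax\le\|u-x\|_2^2-\nu\bigl(\|u\|_2^2+\|x\|_2^2\bigr).
\end{equation}
\end{lemma}

The case $u=x$ is the classical bound $x^\top Ax\le-\nu\|x\|_2^2$
\citep{tvr,bhandari}. The proof in Appendix~\ref{app:td} is the classical
computation with two vectors in place of one. In particular, $A$ is invertible
and $\|A^{-1}\|_2\le1/\nu$.

\subsection{Multi-agent MDP}

There are $N\ge2$ agents on a connected undirected simple graph, and
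$\mathcal N_i$ is the set of neighbors of agent $i$. Let $L$ be the graph
Laplacian, $\lambda_+$ its smallest positive eigenvalue, and $\lmax$ its largest
eigenvalue. The agents share the state, and $\pi$ is their joint policy. On a
transition $o=(s,a,s')$, agent $i$ receives a reward $r^i(o)$ with
$|r^i(o)|\le\Rmax$, where $\Rmax>0$.

The \emph{stationary mean} of a function of $o$ is its expectation under
$s\sim d$, $a\sim\pi(\cdot\mid s)$ and $s'\sim\mathcal P(s,a,\cdot)$. The
functions
\[
A(o):=\phi(s)\bigl(\gamma\phi(s')-\phi(s)\bigr)^\top,\qquad
b_i(o):=r^i(o)\phi(s)
\]
have norms at most $2$ and $\Rmax$. The stationary mean of $A(o)$ is $A$, and we
denote that of $b_i(o)$ by $b_i$. The agents seek the solution $\theta_c$ of the
projected Bellman equation, which satisfies
\begin{equation}\label{eq:bellman}
A\theta_c+\frac1N\sum_{i=1}^Nb_i=0,
\qquad\text{and hence}\qquad \|\theta_c\|_2\le\frac{\Rmax}{\nu}.
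\end{equation}

\section{Analysis of primal-dual gradient dynamics}

Let $B\in\R^{n\times n}$ satisfy \eqref{eq:td} in place of $A$. Let
$M\in\R^{n\times n}$ be symmetric and positive semidefinite, with smallest
positive eigenvalue $\mu$. We study the system
\begin{equation}\label{eq:ode}
\dot z=Gz,\qquad G:=\begin{bmatrix}B-M&-M\\ M&0\end{bmatrix},
\end{equation}
on the invariant subspace $\cZ:=\R^n\times\operatorname{range}(M)$. The
derivative of $\|z\|_2^2$ vanishes at points $z=(0,y)$, so this norm does not
give a strict Lyapunov function. A shear repairs the defect.

\begin{lemma}\label{lem:shear}
Let $\kappa:=\frac14\min\{\nu,\mu^2\}$ and $c:=\sqrt\kappa$. Give $\cZ$ the inner
product $\langle\cdot,\cdot\rangle_c$ whose norm is
\[
\|(x,y)\|_c^2:=\|x+cy\|_2^2+\|y\|_2^2 .
\]
Then, for every $z\in\cZ$,
\[
\tfrac12\|z\|_2^2\le\|z\|_c^2\le2\|z\|_2^2
\qquad\text{and}\qquad
\langle z,Gz\rangle_c\le-\kappa\|z\|_c^2 .
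\]
\end{lemma}

See Appendix~\ref{app:shear} for the proof. It absorbs the cross term in $M$
into the damping supplied by the upper left block of $G$, so it needs no upper
bound on $M$. The corresponding proof of \citet{limlee} discards this damping.
(They also give a separate continuous-time estimate for a general upper left
block. That estimate is not needed for the TD bounds, and we do not revisit it.)

\section{Distributed TD-learning}

The algorithm of \citet{limlee} has a parameter $\eta>0$ and deterministic
step-sizes $\alpha_k>0$. Agent $i$ keeps a primal variable $\theta^i_k\in\R^q$
and a dual variable $\psi^i_k\in\R^q$, with arbitrary fixed initial values. After
the transition $o_k=(s_k,a_k,s_k')$, it computes
\begin{align*}
\theta^i_{k+1}&=\theta^i_k+\alpha_k\Bigl(A(o_k)\theta^i_k+b_i(o_k)
 -\eta\sum_{j\in\mathcal N_i}(\theta^i_k-\theta^j_k)
 -\eta\sum_{j\in\mathcal N_i}(\psi^i_k-\psi^j_k)\Bigr),\\
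\psi^i_{k+1}&=\psi^i_k+\alpha_k\eta\sum_{j\in\mathcal N_i}(\theta^i_k-\theta^j_k).
\end{align*}

Stack these variables into $\bar\theta_k,\bar\psi_k\in\R^{Nq}$, and put
$\bar L:=L\otimes I_q$ and $M:=\eta\bar L$. The range of $\bar L$ consists of the
vectors whose $N$ blocks sum to zero, and $\bar L\bar L^\dagger$ is the
orthogonal projection onto it. By \eqref{eq:bellman}, there is therefore a
vector $\bar\psi_\infty$ such that $\bar L\bar\psi_\infty$ has blocks
$A\theta_c+b_i$. The error studied by \citet{limlee} is
\[
e_k:=\frac1N\,\E\|z_k\|_2^2,\qquad
z_k:=\begin{bmatrix}x_k\\ y_k\end{bmatrix}
:=\begin{bmatrix}\bar\theta_k-\mathbf 1_N\otimes\theta_c\\
\bar L\bar L^\dagger(\bar\psi_k-\bar\psi_\infty/\eta)\end{bmatrix}\in\cZ .
\]
Since $M\bar\theta_k=Mx_k$ and $M\bar\psi_k=My_k+\bar L\bar\psi_\infty$, the
algorithm becomes
\begin{equation}\label{eq:rec}
z_{k+1}=z_k+\alpha_k\bigl(G(o_k)z_k+\xi(o_k)\bigr),
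\end{equation}
where
\[
G(o):=\begin{bmatrix}I_N\otimes A(o)-M&-M\\ M&0\end{bmatrix},\qquad
\xi(o):=\begin{bmatrix}\bigl((A(o)-A)\theta_c+b_i(o)-b_i\bigr)_{i=1}^N\\
0\end{bmatrix}.
\]
The stationary mean of $\xi(o)$ is zero. That of $G(o)$ is the matrix $G$ in
\eqref{eq:ode} with $B=I_N\otimes A$.

We consider two observation models. In both, given $s_k$ and all earlier
transitions, $a_k$ and $s_k'$ are drawn according to $\pi$ and $\mathcal P$.
\begin{itemize}
\item In the \emph{i.i.d.\ model}, $s_k\sim d$ independently of the past. We
set $t:=1$.
\item In the \emph{Markovian model}, $s_{k+1}=s_k'$, the law of $s_0$ is
arbitrary, and the chain mixes geometrically:
$\frac12\max_s\|P^j(s,\cdot)-d\|_1\le m\rho^j$ for all $j$, with $m>0$ and
$\rho\in(0,1)$. We let $t$ be the usual mixing time,
\[
t:=\min\Bigl\{j\ge1:\ \tfrac12\max_s\|P^j(s,\cdot)-d\|_1\le\tfrac14\Bigr\}.
\]
\end{itemize}
The following statement covers both models and both kinds of step-size.

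\begin{theorem}\label{thm:main}
Let
\[
\kappa:=\frac14\min\{\nu,\eta^2\lambda_+^2\},\qquad
\bar\alpha:=\frac{\kappa}{825\,t\,(1+\eta\lmax)^2},\qquad C:=2\cdot10^4 .
\]
Suppose that $\alpha_0\le\bar\alpha$ and
\begin{equation}\label{eq:step}
0\le\alpha_k-\alpha_{k+1}\le\tfrac12\kappa\alpha_k^2\qquad\text{for all }k\ge0 .
\end{equation}
Then, in either observation model and for every $k\ge0$,
\begin{equation}\label{eq:main}
e_k\le7e_0\exp\Bigl(-\kappa\sum_{j<k}\alpha_j\Bigr)
+\frac{C\,t\,\Rmax^2}{\nu^2\kappa}\,\alpha_k .
\end{equation}
\end{theorem}

Appendix~\ref{app:sa} contains the proof. We have not optimized the numerical
constants. The next two theorems are the results of \citet{limlee}, under their
original numbers. They follow from \eqref{eq:main} by substitution, as shown in
Appendix~\ref{app:cases}. In them, $\cO(\cdot)$ hides only numerical constants.

\subsection{i.i.d.\ observation case}

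\begin{theorem}\label{thm:iid}
Consider the i.i.d.\ model with any $\eta>0$, and let
\[
\kappa_1:=(1-\gamma)w\,\frac{\min\{1,\eta\lambda_+^2\}}{8/\eta+4\eta\lmax^2}.
\]
\begin{enumerate}
\item For a constant step-size $\alpha_0\le\bar\alpha$ and all $k\ge0$,
\[
e_{k+1}\le7e_0\exp(-\kappa_1\alpha_0k)
+\cO\left(\alpha_0\,\frac{\Rmax^2}{w^3(1-\gamma)^3}\,
\frac{2+\eta^2\lmax^2}{\eta\min\{1,\eta\lambda_+^2\}}\right).
\]
\item Let $\alpha_k=h_1/(k+h_2)$, where $2/\kappa_1\le h_1=\cO(1/\kappa_1)$ and
$h_2\ge h_1/\bar\alpha$. For all $k\ge1$,
\[
e_{k+1}\le7e_0\Bigl(\frac{h_2}{k+h_2}\Bigr)^2
+\cO\left(\frac1k\,\frac{\Rmax^2}{w^4(1-\gamma)^4}\,
\frac{(2+\eta^2\lmax^2)^2}{\eta^2\min\{1,\eta\lambda_+^2\}^2}\right).
\]
\end{enumerate}
\end{theorem}

We display the dependence on $e_0$, which the original statement suppresses.
The term of order $k^{-2}$ also appears in the original proof, where it is
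absorbed into the term of order $1/k$.

Theorem~\ref{thm:main} can be much stronger than Theorem~\ref{thm:iid}. For a
star on $N\ge3$ vertices with $\eta=1$, we have $\kappa=\nu/4$, whereas
$\kappa_1=\nu/(8+4N^2)$. At a given admissible step-size, neither the exponent
nor the bias in \eqref{eq:main} then depends on $N$. The threshold $\bar\alpha$
still does.

\subsection{Markovian observation case}

For a horizon $T$, \citet{limlee} measure mixing by
$\tau:=\min\{j\ge1:m\rho^j\le\alpha_T\}$, and they take $\eta=1$.

\begin{theorem}\label{thm:markov}
Consider the Markovian model with $\eta=1$, and let
\[
\kappa_2:=(1-\gamma)w\,\frac{\min\{1,\lambda_+^2\}}{\lmax^2}.
\]
\begin{enumerate}
\item For a constant step-size $\alpha_0\le\bar\alpha$ and all $k\ge0$,
\[
e_{k+1}\le7e_0\exp(-\kappa_2\alpha_0k)
+\cO\left(\alpha_0\tau\,\frac{\Rmax^2}{w^3(1-\gamma)^3}\,
\frac{\lmax^2}{\min\{1,\lambda_+^2\}}\right).
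\]
\item Let $\alpha_k=h_1/(k+h_2)$, where $2/\kappa_2\le h_1=\cO(1/\kappa_2)$ and
$h_2\ge h_1/\bar\alpha$. For all $k\ge1$,
\[
e_{k+1}\le7e_0\Bigl(\frac{h_2}{k+h_2}\Bigr)^2
+\cO\left(\frac\tau k\,\frac{\Rmax^2}{w^4(1-\gamma)^4}\,
\frac{\lmax^4}{\min\{1,\lambda_+^2\}^2}\right).
\]
\end{enumerate}
\end{theorem}

The original statement is slightly weaker. It requires $\tau\le k\le T$, it has
$k-\tau$ in the exponent, and its second bound has an extra factor $q\lmax$.
Theorem~\ref{thm:main} further allows every $\eta>0$, and it replaces $\tau$,
which grows like $\log(1/\alpha_T)$, by the constant $t$.

Both original theorems assert only that some step-size threshold exists. The
thresholds in their proofs have order $\kappa_1/\lmax^2$ and at most
$\kappa_2/(\tau\lmax^2)$, and they are derived from a bound on $\|G\|_2$ that is
valid for $\eta\le1$. In that range, $\bar\alpha$ is at least as large up to a
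numerical factor. Table~\ref{tab:compare} compares the two proofs.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lp{6.2cm}p{4.6cm}@{}}
\toprule
Step & \citet{limlee} & This paper\\
\midrule
Mean dynamics & Block matrix inequality and Schur complements
 & The identity \eqref{eq:three}\\
Observation models & One general theorem for each & Lemma~\ref{lem:sa} for both\\
Markovian noise & Growth and displacement bounds over $\tau$ steps, a four-term
 decomposition, entrywise mixing bounds & The relations \eqref{eq:Q}\\
Step-sizes & Four unrolled recursions & The inequality \eqref{eq:U}\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs.}\label{tab:compare}
\end{table}

\section{Conclusion}

The finite-time bounds for primal-dual distributed TD-learning follow from a
shear of the error coordinates and one perturbed Lyapunov inequality. The
argument confines the largest Laplacian eigenvalue to the step-size condition.
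Lemma~\ref{lem:shear} uses the symmetry of the Laplacian, and a similarly short
treatment of directed graphs is a natural next question.

\appendix

\section{Technical lemmas}

\subsection{Proof of Lemma~\ref{lem:td}}\label{app:td}

Put $f:=\Phi u$ and $g:=\Phi x$, and write $\|f\|_D^2:=f^\top Df$. In a
stationary transition, both $s$ and $s'$ have law $d$. Hence
\begin{align*}
2u^\top Ax&=2\gamma\,\E[f(s)g(s')]-2f^\top Dg\\
&\le\gamma\bigl(\|f\|_D^2+\|g\|_D^2\bigr)-2f^\top Dg
=\|f-g\|_D^2-(1-\gamma)\bigl(\|f\|_D^2+\|g\|_D^2\bigr).
\end{align*}
Assumption~\ref{ass:feature} gives $w\|v\|_2^2\le\|\Phi v\|_D^2\le\|v\|_2^2$ for
every $v$, and \eqref{eq:td} follows. \qed

\subsection{Proof of Lemma~\ref{lem:shear}}\label{app:shear}

Since $c\le\frac12$, we have
$\|x\pm cy\|_2^2+\|y\|_2^2\le2(\|x\|_2^2+\|y\|_2^2)$. Thus the shear and its
inverse both have norm at most $\sqrt2$, which is the first claim.

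Let $z=(x,y)\in\cZ$ and $u:=x+cy$. By the symmetry of $M$,
\begin{equation}\label{eq:three}
\begin{split}
\langle z,Gz\rangle_c&=u^\top\bigl(Bx-(1-c)Mx-My\bigr)+y^\top Mx\\
&=u^\top Bx-(1-c)\,u^\top Mx-c\,y^\top My .
\end{split}
\end{equation}
Because $u-x=cy$, inequality \eqref{eq:td} and polarization give
\begin{align*}
2u^\top Bx&\le c^2\|y\|_2^2-\nu\|u\|_2^2,\\
-4u^\top Mx&=c^2y^\top My-(u+x)^\top M(u+x)\le c\,y^\top My .
\end{align*}
Finally, $\nu\ge4c^2$, and $y^\top My\ge\mu\|y\|_2^2\ge2c\|y\|_2^2$ because
$y\in\operatorname{range}(M)$. Therefore
\[
\langle z,Gz\rangle_c\le-\frac\nu2\|u\|_2^2+\frac{c^2}2\|y\|_2^2
-\frac{3c}4\,y^\top My\le-c^2\bigl(\|u\|_2^2+\|y\|_2^2\bigr),
\]
which is the second claim. \qed

\subsection{A mixing bound}

Let $\E_k$ denote expectation given $o_0,\dots,o_{k-1}$, with $\E_0=\E$. For
$j\ge k$, let the row vector $p_{j|k}$ be the corresponding conditional law of
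$s_j$. We need the standard estimate \citep[Chapter~4]{levin}
\begin{equation}\label{eq:mix}
\sum_{j\ge k}\|p_{j|k}-d\|_1\le4t .
\end{equation}
In the i.i.d.\ model, every term is zero. In the Markovian model,
$p_{j|k}-d=(p_{k|k}-d)P^{j-k}$. If a row vector $v$ has zero sum, then so does
$vP$, and $\|vP\|_1\le\|v\|_1$. Moreover,
$vP^t=\sum_sv(s)(P^t(s,\cdot)-d)$, so $\|vP^t\|_1\le\frac12\|v\|_1$. The sum in
\eqref{eq:mix} is thus at most $2t(1+\frac12+\frac14+\cdots)=4t$.

\section{Stochastic recursive update}\label{app:sa}

In the next lemma, $\|\cdot\|$ denotes the norm of an arbitrary nonzero
finite-dimensional real inner product space, and also the induced operator norm.

\begin{lemma}\label{lem:sa}
Let $z_k$ obey a recursion of the form \eqref{eq:rec} from a fixed $z_0$, in
either observation model. Suppose that $G(o)$ and $\xi(o)$ have stationary means
$G$ and $0$, and that there are $\kappa,\ell,\sigma>0$ with
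\[
\langle z,Gz\rangle\le-\kappa\|z\|^2,\qquad
\|G(o)\|^2+\|\xi(o)\|^2/\sigma^2\le\ell^2\qquad\text{for all }z\text{ and }o.
\]
Put $K:=33t\ell^2$ and $\beta:=K\sigma^2/\kappa$. If $\alpha_0\le\kappa/K$ and
\eqref{eq:step} holds, then for all $k\ge0$,
\[
\E\|z_k\|^2\le\frac53\|z_0\|^2\exp\Bigl(-\kappa\sum_{j<k}\alpha_j\Bigr)
+3\beta\alpha_k .
\]
\end{lemma}

\begin{proof}
The hypotheses imply $\kappa\le\|G\|\le\ell$. Hence $t\ell\alpha_k\le1/33$ and
$\beta\ge33t\ell\sigma^2$.

\emph{The Lyapunov function.} Append the constant $\sigma$ to the iterate, and
set
\[
\zeta_k:=\begin{bmatrix}z_k\\ \sigma\end{bmatrix},\qquad
H(o):=\begin{bmatrix}G(o)&\xi(o)/\sigma\\ 0&0\end{bmatrix},\qquad
H:=\begin{bmatrix}G&0\\ 0&0\end{bmatrix},
\]
with $\|\zeta_k\|^2=\|z_k\|^2+\sigma^2$. Then
$\zeta_{k+1}=\zeta_k+\alpha_kH(o_k)\zeta_k$. The operator $H(o)$ has stationary
mean $H$, and $\|H(o)\|\le\ell$ by the Cauchy--Schwarz inequality. Define
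\[
Q_k:=\sum_{j\ge k}\alpha_j\,\E_k[H(o_j)-H],\qquad
V_k:=\|z_k\|^2+2\langle\zeta_k,Q_k\zeta_k\rangle .
\]
Conditioning on $s_j$ gives
$\E_k[H(o_j)-H]=\sum_s(p_{j|k}(s)-d(s))\,\E[H(o)\mid s]$, which has norm at most
$\ell\|p_{j|k}-d\|_1$. Since the step-sizes do not increase, \eqref{eq:mix} and
the tower property yield
\begin{equation}\label{eq:Q}
\|Q_k\|\le4t\ell\alpha_k,\qquad
\E_k\bigl[\alpha_kH(o_k)+Q_{k+1}\bigr]=\alpha_kH+Q_k .
\end{equation}
In particular,
\begin{equation}\label{eq:close}
\bigl|V_k-\|z_k\|^2\bigr|\le8t\ell\alpha_k\|\zeta_k\|^2
\le\tfrac14\bigl(\|z_k\|^2+\beta\alpha_k\bigr).
\end{equation}

\emph{The drift.} The increment $\Delta:=\alpha_kH(o_k)\zeta_k$ has last
coordinate zero, and $\|\Delta\|\le\ell\alpha_k\|\zeta_k\|\le\|\zeta_k\|$.
Expanding $V_{k+1}$ in $\Delta$ gives
\[
V_{k+1}\le\|z_k\|^2
+2\bigl\langle\zeta_k,(\alpha_kH(o_k)+Q_{k+1})\zeta_k\bigr\rangle
+\|\Delta\|^2+6\|Q_{k+1}\|\,\|\zeta_k\|\,\|\Delta\| .
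\]
The last two terms total at most $25t\ell^2\alpha_k^2\|\zeta_k\|^2$. The vector
$\zeta_k$ is determined by $o_0,\dots,o_{k-1}$, and
$\langle\zeta_k,H\zeta_k\rangle\le-\kappa\|z_k\|^2$. So \eqref{eq:Q} gives
\begin{align*}
\E_kV_{k+1}
&\le V_k-2\kappa\alpha_k\|z_k\|^2+25t\ell^2\alpha_k^2\|\zeta_k\|^2\\
&\le(1-\kappa\alpha_k)V_k-\kappa\alpha_k\|z_k\|^2
 +K\alpha_k^2\bigl(\|z_k\|^2+\sigma^2\bigr)\\
&\le(1-\kappa\alpha_k)V_k+\kappa\beta\alpha_k^2 .
\end{align*}
The second line uses the first inequality in \eqref{eq:close} and
$\kappa\le\ell$. The third uses $K\alpha_k\le\kappa$.

\emph{The bound.} Put $U_k:=\E V_k-2\beta\alpha_k$. By \eqref{eq:step},
$-2\beta\alpha_{k+1}\le-2\beta\alpha_k+\kappa\beta\alpha_k^2$. Adding this to the
expectation of the drift inequality gives
\begin{equation}\label{eq:U}
U_{k+1}\le(1-\kappa\alpha_k)U_k .
\end{equation}
Since $0\le1-\kappa\alpha_j\le\exp(-\kappa\alpha_j)$, applying \eqref{eq:close}
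at times $k$ and $0$ gives
\[
\tfrac34\E\|z_k\|^2-\tfrac94\beta\alpha_k\le U_k
\le\tfrac54\|z_0\|^2\exp\Bigl(-\kappa\sum_{j<k}\alpha_j\Bigr).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Summing \eqref{eq:td} over the $N$ blocks shows that it holds for
$B=I_N\otimes A$. Thus Lemma~\ref{lem:shear} applies with $\mu=\eta\lambda_+$.
Put $\Lambda:=1+\eta\lmax$. The matrix $G(o)$ maps $\cZ$ into itself, and
$\|G(o)\|_2\le2+2\|M\|_2=2\Lambda$. The norm comparison in
Lemma~\ref{lem:shear} and the bound in \eqref{eq:bellman} give
\[
\|G(o)\|_c\le4\Lambda,\qquad
\|\xi(o)\|_c=\|\xi(o)\|_2\le\sqrt N\bigl(4\|\theta_c\|_2+2\Rmax\bigr)
\le\frac{6\sqrt N\Rmax}{\nu}.
\]
We may therefore apply Lemma~\ref{lem:sa} on $(\cZ,\|\cdot\|_c)$ with
$\sigma:=2\sqrt N\Rmax/(\nu\Lambda)$ and $\ell:=5\Lambda$, since
$\|\xi(o)\|_c/\sigma\le3\Lambda$. With these choices, $\kappa/K=\bar\alpha$ and
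$\beta=3300\,tN\Rmax^2/(\nu^2\kappa)$. Returning to the Euclidean norm and
dividing by $N$, we obtain
\[
e_k\le\frac{20}3\,e_0\exp\Bigl(-\kappa\sum_{j<k}\alpha_j\Bigr)
+\frac{6\beta\alpha_k}{N},
\]
which implies \eqref{eq:main}. \qed

\subsection{Proof of Theorems~\ref{thm:iid} and~\ref{thm:markov}}\label{app:cases}

We first compare the constants. For every $\eta>0$,
\[
\kappa_1\le\frac{\nu\eta^2\lambda_+^2}{8+4\eta^2\lambda_+^2}
\le\frac\nu4\min\{1,\eta^2\lambda_+^2\}\le\kappa .
\]
A connected graph has at least $N-1$ edges, so the $N-1$ positive eigenvalues of
$L$ sum to at least $2(N-1)$. Hence $\lmax\ge2$, and for $\eta=1$ we get
$\kappa_2\le\frac\nu4\min\{1,\lambda_+^2\}\le\kappa$. In the Markovian model,
$m\rho^\tau\le\alpha_T\le\bar\alpha<\frac14$, so $t\le\tau$.

Take $i=1$ in the i.i.d.\ model and $i=2$ in the Markovian model. A constant
step-size satisfies \eqref{eq:step}, so \eqref{eq:main} gives
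\[
e_{k+1}\le7e_0\exp(-\kappa_i\alpha_0k)
+\frac{Ct\Rmax^2}{\nu^2\kappa_i}\,\alpha_0 .
\]
Now let $\alpha_k=h_1/(k+h_2)$ with $h_1\ge2/\kappa_i\ge2/\kappa$ and
$h_2\ge h_1/\bar\alpha$. Then $\alpha_0\le\bar\alpha$, and \eqref{eq:step} holds
because $0\le\alpha_k-\alpha_{k+1}\le\alpha_k^2/h_1$. Also
$\sum_{j<k}\alpha_j\ge h_1\log(1+k/h_2)$, so \eqref{eq:main} gives
\[
e_{k+1}\le7e_0\Bigl(\frac{h_2}{k+h_2}\Bigr)^2
+\frac{Ct\Rmax^2}{\nu^2\kappa_i}\,\frac{h_1}{k}.
\]
Substituting $h_1=\cO(1/\kappa_i)$ and the definitions of $\nu$ and $\kappa_i$,
with $t=1$ or $t\le\tau$, yields the four stated bounds. \qed

\end{document}
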